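# What Is a Census Worth in Clustered Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a clustered bandit in which each of $M$ users has one of finitely many types and is served $\tau$ times. When some types can be told apart only by pulling suboptimal arms, the optimal regret is asymptotically $\bar c M\ln\tau$. We ask how much of this is saved by one exact statement about the population, and which statement is best. Knowing the number of users of each type replaces $\ln\tau$ by $\ln\min\{M,\tau\}$, with the same constant. For a natural class of parameter sets and $\tau\ge M$, the best statement with a fixed number $b$ of bits gives regret $\bar cM[\ln M+2^{-b}\ln(\tau/M)]$ to leading order. Thus, over long horizons, a single bit halves the regret of the whole population. The optimal statement is a checksum of the types. We prove matching lower bounds, find the limiting constant for anonymous statements outside this class, and extend the main algorithms to unknown parameter sets.

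## I. INTRODUCTION

In the *clustered bandit* model of Bui, Johari and Mannor [5], many users share a few reward vectors, called types. Even when these vectors are known, the system must find out which one each user has. The difficulty is governed by the set $B(x)$ of types that behave like $x$ on the optimal arm of $x$, but have a better arm elsewhere. If $B(x)$ is non-empty, each user of type $x$ costs regret logarithmic in the horizon [1].

The system pays this cost for every such user, to guard against mistakes that it cannot see. Information about the population as a whole could reveal that a mistake has been made somewhere, without saying where. For example, the system might be given a *census*, that is, the number of users of each type. This paper determines the value of such information, which we call a *hint*.

We make three contributions. *First*, we show that a census makes the number of users act as the horizon. Regret per user is bounded in $\tau$, and its optimal value is the single-user constant of [1] times $\ln M$. *Second*, we optimize over all hints of a given length. For the parameter sets that we call graded, each bit halves the part of the regret that a census would remove, and no hint does better. After that, progress is slow: $M^\gamma$ bits only reduce $\ln M$ to $(1-\gamma)\ln M$. *Third*, we show that the same leading terms can be achieved when the types must be learned by clustering.

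## II. PROBLEM FORMULATION

There are $K$ arms and a set $\mathcal X$ of $N$ types. Arm $a$ gives a user of type $x$ an independent Bernoulli reward with mean $\theta_x(a)\in(0,1)$. Each type has a unique optimal arm $a_x^*$, with mean $\theta_x^*$. Let $\Delta_x(a)=\theta_x^*-\theta_x(a)$, and let $I^a(x\|z)$ be the Kullback-Leibler divergence between the rewards of arm $a$ under $x$ and $z$. We assume that the pairs $(a_x^*,\theta_x^*)$ are distinct.

The types $\sigma_1,\dots,\sigma_M$ of the users are drawn independently from a distribution $p$ of full support. We call $\sigma$ the *assignment*, and write $M_x$ for the number of users of type $x$. There are $\tau$ rounds, and every user visits once per round.

Before the first round the system is told a hint $\phi(\sigma)$, where $\phi$ is a function known to it. The hint is *anonymous* if it depends only on the census $(M_x)_{x\in\mathcal X}$. If $T_u(a)$ counts the pulls of arm $a$ for user $u$, the expected regret is
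$$R=\mathbb E\sum_{u,a}T_u(a)\Delta_{\sigma_u}(a).$$

Under our assumptions, the set $B(x)$ of [5] is
$$B(x)=\{z\ne x:\theta_z(a_x^*)=\theta_x^*\}.$$
The *confusion graph* has an edge $x\to z$ for each $z\in B(x)$. We assume that it has at least one edge. For nonnegative edge weights $w$, define
$$c_x(w)=\min_{\alpha\ge0}\Big\{\sum_{a\ne a_x^*}\alpha(a)\Delta_x(a):\ \sum_{a\ne a_x^*}\alpha(a)I^a(x\|z)\ge w_{xz}\ \ \forall z\in B(x)\Big\}.\tag{1}$$
This program is feasible because $I^{a_z^*}(x\|z)>0$. Put $c(w)=\sum_xp_xc_x(w)$, which is monotone and homogeneous in $w$, and put $\bar c=c(\mathbf 1)>0$. The number $c_x(\mathbf 1)$ is the constant of Agrawal et al. [1].

Throughout, the parameter set and $p$ are fixed, and $M,\tau\to\infty$ at arbitrary relative rates unless stated otherwise. We write $\Lambda=\max\{\ln(\tau/M),0\}$. The letters $C$ and $\beta$ denote positive constants that may change between occurrences.

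### A. Discussion of existing solutions

Later work on latent and clustered bandits [8], [10], [13], [15] exploits known or shared reward models. To our knowledge, it does not consider exact information about the realized population.

Knowing the optimal mean can make regret bounded [4], [7], [12]. A census reveals the optimal mean reward of a round, so boundedness in $\tau$ is to be expected. However, applying those results to whole rounds creates a problem with $K^M$ arms. For fixed $M$ and a fixed hint, the theory of Graves and Lai [9] describes the coefficient of $\ln\tau$. It gives neither the $M\ln M$ term nor the best hint.

The closest statistical results concern sequential testing. Song and Fellouris [16] test several streams when the number of signals is known. Malloy and Nowak [14] show that recovering $s$ signals takes on the order of $\ln s$ samples per stream, which is an analogue of our $\ln M$ term.

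Our hints are adapted from codes for asymmetric errors. Berger [2] detects all such errors with a count, and Borden [3] detects a bounded number of them with a modular count. Our long hint also uses the graph-coloring view of side information due to Witsenhausen [17].

### B. Our approach

Suppose that a user of type $z$ is treated as type $x\ne z$. We call the error *invisible* if $z\in B(x)$, and *visible* otherwise. Pulling $a_x^*$ exposes visible errors, at no cost to correctly treated users.

Invisible errors all point the same way, since $z\in B(x)$ implies $\theta_z^*>\theta_x^*$. The confusion graph is therefore acyclic. Call $h:\mathcal X\to\mathbb R$ a *height function* if
$$\nabla h_{xz}:=h(z)-h(x)\ge1\quad\text{on every edge }x\to z.$$
One example is the length $h_0(x)$ of the longest path ending at $x$. The parameter set is *graded* if some integer-valued $h$ has $\nabla h=\mathbf 1$. This holds, for instance, if the graph has no directed path of two edges, or if it is a forest.

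Every invisible error lowers the total height $H(\sigma)=\sum_uh(\sigma_u)$, so these errors cannot cancel. In the graded case, a check of $H(\sigma)\bmod q$ can be fooled only by $q$ or more simultaneous errors. Each user can then be explored much less.

## III. CLUSTERED BANDITS WITH KNOWN PARAMETER SET

### A. The Classify and Check algorithms

The first algorithm treats one user, following the guess-and-confirm pattern of Chernoff [6]. Given $L$ and weights $w\ge\mathbf 1$, let $\zeta=L^{-1/8}$ and $m=\lceil\sqrt L\rceil$, and let $\alpha_x$ solve (1).

**Classify$(L,w)$.** Repeat the following *attempt*, using fresh samples in every step.

1. Pull each arm $m$ times. Let $x$ be the type nearest to the empirical reward vector.
2. Pull each arm $a\ne a_x^*$ another $\max\{m,\lceil\alpha_x(a)L\rceil\}$ times. If some empirical mean is more than $\zeta$ from $\theta_x(a)$, end the attempt.
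3. Hold the *label* $x$ and pull $a_x^*$ repeatedly. If the mean of the first $s$ of these pulls is more than $\zeta$ from $\theta_x^*$ for some $s\ge m$, drop the label and end the attempt.

The second algorithm treats the population. It also takes an integer $d\ge0$.

**Check$(L,w,d)$.** Repeat the following *stage*.

1. Run Classify$(L,w)$ afresh for every user, for $\lceil L^4\rceil$ rounds.
2. Find an assignment $\hat\sigma$ that has the announced hint and differs from the current labels in at most $d$ places. A missing label counts as a difference. If there is no such assignment, end the stage.
3. Pull $a^*_{\hat\sigma_u}$ for every user $u$. If, after $s\ge L^2$ rounds of this step, the mean reward of some user $u$ over those rounds is more than $\zeta$ from $\theta^*_{\hat\sigma_u}$, end the stage.

### B. The value of a hint

*Theorem 1 (Census):* If the hint is the census, the optimal regret is
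$$(1+o(1))\,\bar c\,M\ln\min\{M,\tau\}.$$
This includes $\tau=\infty$. The same regret is achieved when the hint is only the integer $\sum_uh_0(\sigma_u)$.

*Theorem 2 (Short hints):* Fix $q\ge1$. For every hint with at most $q$ values and every policy,
$$R\ge(1-o(1))\,\bar c\,M\Big(\ln\min\{M,\tau\}+\frac{\Lambda}{q}\Big).$$
If the parameter set is graded, the hint $H(\sigma)\bmod q$ attains this bound up to a factor $1+o(1)$.

For graded sets and $\tau\ge M$, the horizon is thus effectively shortened to $M^{1-1/q}\tau^{1/q}$. The lower bound allows the hint to depend on the identities of the users, but the optimal hint is anonymous.

For other parameter sets, some errors must consume more of the checksum than others. Define
$$\Gamma=\min\{c(\nabla h):h\text{ is a height function}\}.$$
This is a linear program in $h$ and the $\alpha_x$. We have $\Gamma\ge\bar c$, with equality in the graded case.

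*Theorem 3 (General confusion graphs):* Fix $q\ge2$ and let $\ln\tau/\ln M\to\infty$. The optimal regret $R^*$ over anonymous hints with $q$ values satisfies
$$\frac\Gamma q-\frac C{q^2}-o(1)\le\frac{R^*}{M\ln\tau}\le\frac\Gamma{q-1}+o(1),$$
where $C$ does not depend on $q$.

For ungraded sets and hints that are not anonymous, we only place this ratio asymptotically between $\bar c/q$ and $\Gamma/(q-1)$.

*Theorem 4 (Long hints):* Fix $\gamma\in(0,1)$. The optimal regret over hints of at most $M^\gamma$ bits is
$$(1+o(1))\,\bar c\,M\ln\min\{M^{1-\gamma},\tau\}.$$
This includes $\tau=\infty$.

These gains require an exact hint. The next result covers, for example, a census with independent Laplace noise of fixed scale added to each count.

*Proposition 1 (Noisy hints):* Suppose that the hint is randomized, and that changing one user's type changes the probability of any set of hint values by at most a fixed factor. Then $R\ge(1-o(1))\bar cM\ln\tau$.

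The proofs are in Appendices A–E.

## IV. CLUSTERED BANDITS WITH UNKNOWN PARAMETER SET

Now suppose that the system knows $N$, but neither the reward vectors nor $p$. Name the types by the lexicographic order of $(a_x^*,\theta_x^*)$. The hints used for Theorems 1, 2 and 4 then depend on the parameter set only through the confusion graph. As in [5], we explore uniformly, cluster, and continue with the estimated types. Distances below are in the maximum norm.

**Unif - Clustering - Check.**

1. Pull every arm $m$ times for every user.
2. Choose $N$ centers one at a time. Among points more than $\zeta/2$ from all earlier centers, take one with the most empirical reward vectors within distance $\zeta/8$.
3. Treat the centers as the types. For $z\neq x$, draw the edge $x\to z$ if their centers differ by at most $\zeta$ on the estimated optimal arm of $x$. Run the policy of Section III with these estimates.

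*Theorem 5 (Unknown types):* Suppose that $\ln\tau=o(M)$. For every $\varepsilon>0$, the upper bounds of Theorems 1, 2 and 4 are achieved within a factor $1+\varepsilon+o(1)$ without knowledge of the parameter set or of $p$.

The proof is in Appendix F. The lower bounds of Section III continue to apply, so the leading constants are optimal here too.

## V. NUMERICAL EXAMPLES

The 21-type example in [5, Section III-B] has edges from type $0$ to each other type and no other edges, so it is graded. The optimal short hint is the number of users not of type $0$, modulo $q$. With $p_0=1/2$ we have $\bar c=1/\ln(25/24)\approx24.5$. For $\tau=M^3$, the theorems give the following limits.

| Hint | none | 1 bit | 2 bits | census | $\sqrt M$ bits |
|---|---|---|---|---|---|
| Optimal $R/(M\ln M)$ | 73.5 | 49.0 | 36.7 | 24.5 | 12.2 |

For an ungraded example, take $\theta_1=(.5,.3,.4)$, $\theta_2=(.5,.6,.1)$ and $\theta_3=(.5,.6,.7)$. The edges are $1\to2$, $2\to3$ and $1\to3$, and $h=(0,1,2)$ is optimal. Every arm has $I^a(1\|2)\ge I^a(1\|3)$, so the edge $1\to3$ determines $c_1$. Hence $\Gamma=\bar c+p_1c_1(\mathbf 1)>\bar c$.

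## APPENDIX

### A. Proof of the upper bounds

*Lemma 1:* Fix $w\ge\mathbf 1$ and let $L\to\infty$. For a user of type $y$ running Classify$(L,w)$:

(a) if $y\in B(x)$, the probability of ever holding label $x$ is at most $e^{-(1-o(1))w_{xy}L}$;

(b) the expected regret of the first $t$ visits is at most $(c_y(w)+o(1))L+te^{-(1-o(1))L}$;

(c) after $\lceil L^4\rceil$ visits the label is $y$, except with probability $e^{-(1-o(1))L}$.

*Proof:* By Hoeffding's inequality, a running mean deviates from its expectation by more than $\zeta/2$ at some time $s\ge n$ with probability at most
$$\sum_{s\ge n}2e^{-\zeta^2s/2}\le C\zeta^{-2}e^{-\zeta^2n/2}.\tag{2}$$
This is $o(1)$ for $n=m$, and $e^{-\omega(L)}$ for $n=L^2$. So, with probability $1-o(1)$, an attempt guesses $y$ and never ends. The expected number of attempts is $1+o(1)$.

Let $y\in B(x)$. By Chernoff's bound, the mean of $n$ pulls of arm $a$ is within $2\zeta$ of $\theta_x(a)$ with probability at most $e^{-n(I^a(x\|y)-o(1))}$. Multiplying over arms and using the constraint in (1) bounds the probability of passing step 2 with guess $x$. Summing over attempts gives (a).

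Steps 1 and 2 cost $c_y(w)L+O(m)$ when the guess is right. They cost $O(L)$ when it is wrong, which has probability $o(1)$. With a visible error, step 3 lasts more than $s\ge m$ visits with probability at most $e^{-\beta s}$, so it costs $O(m)$ in expectation. Invisible errors cost at most $t$, with the probability given in (a). This proves (b).

Outside an event of probability $e^{-\omega(L)}$, there are at most $L$ attempts, every step 3 with a visible error ends within $L^2$ visits, and every other step 3 either ends within $L^2$ visits or never ends. In that case the user acquires a permanent label within $O(L^3)$ visits. This label is either correct or an invisible error, so (c) follows from (a). ∎

Fix $\varepsilon>0$, and choose the hint and parameters as follows.

| Theorem | $h$ | Hint | $w$ | $d$ | $Q$ |
|---|---|---|---|---|---|
| 1 | $h_0$ | $H(\sigma)$ | $\mathbf 1$ | $0$ | $\infty$ |
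| 2 | a grading | $H(\sigma)\bmod q$ | $\nabla h=\mathbf 1$ | $0$ | $q$ |
| 3 | attains $\Gamma$ | $\lfloor H(\sigma)\rfloor\bmod q$ | $\nabla h$ | $0$ | $q-1$ |
| 4 | $h_0$ | $H(\sigma)$ and $\chi(\sigma)$ | $\mathbf 1$ | $\lfloor M^\gamma/\ln^2M\rfloor$ | $\infty$ |

Here $\chi$ is a coloring in which distinct assignments within Hamming distance $2d$ have different colors. A greedy coloring uses at most $(MN)^{2d}+1$ colors, so the last hint has $o(M^\gamma)$ bits. In all four cases, step 2 of Check has at most one solution.

If $\tau\le M/(d+1)$, ignore the hint and run Classify$((1+\varepsilon)\ln\tau,\mathbf 1)$ for each user. Lemma 1(b) gives regret at most $(1+\varepsilon+o(1))\bar cM\ln\tau$.

Otherwise, run Check with
$$L=(1+\varepsilon)\Big(\ln\frac M{d+1}+\frac\Lambda Q\Big),$$
omitting the last term when $Q=\infty$. Note that $L\ge\beta\ln M$. Fix $\sigma$ and consider one stage.

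By Lemma 1(c) and Markov's inequality, more than $d$ labels are wrong or missing with probability at most $e^{-\beta L}$. Otherwise $\hat\sigma=\sigma$, and by (2) the stage then ends with probability at most $Me^{-\omega(L)}$. The expected number of stages is therefore $1+o(1)$.

By Lemma 1(b), step 1 costs at most $\sum_u(c_{\sigma_u}(w)+o(1))L$ in expectation. Step 3 is free if $\hat\sigma=\sigma$. If $\hat\sigma$ has a visible error, step 3 lasts $O(L^2)$ rounds in expectation. This case contributes $O(ML^2e^{-\beta L})=o(M)$.

It remains to consider $\hat\sigma\ne\sigma$ with only invisible errors. Then $H(\sigma)-H(\hat\sigma)\ge1$. Since the two hints agree, this is impossible if $Q=\infty$, and otherwise it forces $H(\sigma)-H(\hat\sigma)\ge Q$.

So let $Q<\infty$, in which case $d=0$ and $w=\nabla h$. Put $S_u=w_{x\sigma_u}$ if user $u$ ends step 1 with a label $x$ such that $\sigma_u\in B(x)$, and $S_u=0$ otherwise. The $S_u$ are independent. With $S=\sum_uS_u$, the remaining cost is at most $\tau S\,\mathbb 1\{S\ge Q\}$.

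Let $\lambda=1+\Lambda/Q$. Lemma 1(a) and $w\ge\mathbf 1$ give
$$\mathbb Ee^{\lambda S_u}\le1+Ne^{\lambda-(1-o(1))L}=1+o(1/M).$$
Since $S\,\mathbb 1\{S\ge Q\}\le e^{\lambda S-\Lambda}$, the remaining expected cost is at most $2\tau e^{-\Lambda}=2M$.

Summing over stages and averaging over $\sigma$ gives $R\le(c(w)+o(1))ML$. Letting $\varepsilon\downarrow0$ proves the upper bounds of Theorems 1–4. ∎

### B. Lower bounds in Theorems 1 and 4

We first set up notation for all the lower bounds. Let
$$j_u^z(\sigma)=\sum_a\mathbb E_\sigma[T_u(a)]\,I^a(\sigma_u\|z).$$
For an edge $x\to z$, let $\bar j_{xz}(\sigma)$ be the average of $j_u^z(\sigma)$ over users of type $x$, or zero if there are none. Put $J_{xz}=\mathbb E[M_x\bar j_{xz}]/(p_xM)$. The expected pulls per user of type $x$ are feasible in (1) for the weights $J$, because $I^{a_x^*}(x\|z)=0$. Hence
$$R\ge M\,c(J).\tag{3}$$

A user's *favorite* arm is the one pulled most, with ties broken by index. Let $W$ count the users whose favorite arm is suboptimal. Each of them has at least $\tau/2$ suboptimal pulls, so
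$$\mathbb EW\le CR/\tau.\tag{4}$$

*Lemma 2:* Suppose that the hint takes at most $2^b$ values, and that $n=\min\{\tau,M/(b+1)\}\to\infty$. Then $R\ge(1-o(1))\bar cM\ln n$.

*Proof:* Regret increases with the horizon, so we may truncate it to $\lfloor n\rfloor$. We may also assume $R\le\bar cM\ln n$. Fix an edge $x\to z$ and a small $\varepsilon>0$, and put $\ell=(1-\varepsilon)\ln n$. By (4), $\mathbb EW=o(Me^{-\ell})$.

Let $Z_u$ be the log-likelihood ratio of $x$ against $z$ for the rewards of user $u$. Let $V$ be the set of users of type $x$ or $z$. Let $U$ consist of the users in $V$ with favorite arm $a_x^*$ and $Z_u\le\ell$.

First run the policy with a fixed hint value, regardless of $\sigma$. The likelihood of the history then factors over users. Given the history and $V$, the types in $V$ are therefore independent, and the odds of $z$ against $x$ for user $u$ are $(p_z/p_x)e^{-Z_u}$. Each user in $U$ has type $z$, and so is counted in $W$, with conditional probability at least $\beta e^{-\ell}$. By Chernoff's bound,
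$$\mathbb P\big(|U|\ge\varepsilon M,\ W\le\beta\varepsilon Me^{-\ell}/2\big)\le\exp(-\beta\varepsilon Me^{-\ell}/8).$$

With the true hint, the probability of this event is at most the sum of these bounds over the $2^b$ hint values. The sum is $o(1)$, because $Me^{-\ell}\ge(b+1)n^\varepsilon$. Together with the bound on $\mathbb EW$, this gives $\mathbb E|U|\le(\varepsilon+o(1))M$.

A user of type $x$ with $Z_u\le\ell$ is in $U$ or is counted in $W$. So the expected number of users of type $x$ with $Z_u>\ell$ is at least $(p_x-\varepsilon-o(1))M$.

When $\sigma_u=x$, we have $\mathbb E_\sigma Z_u=j_u^z(\sigma)$ and $\mathbb E_\sigma e^{-Z_u}=1$. The second identity bounds the expected negative part of $Z_u$ by $1$. Therefore
$$p_xJ_{xz}\ge(p_x-\varepsilon-o(1))\ell-1.$$
Apply (3) and let $\varepsilon\downarrow0$. ∎

Taking $b=\lceil N\log_2(M+1)\rceil$ completes Theorem 1. Taking $b=M^\gamma$ completes Theorem 4.

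### C. Lower bound in Theorem 2

Fix a small $\varepsilon>0$. We may pass to subsequences freely. If $\Lambda<\varepsilon\ln M$, Lemma 2 gives the claim within a factor $1+\varepsilon$. So assume that $\Lambda\ge\varepsilon\ln M$ and, without loss of generality, that $R=O(M\ln\tau)$. By (4),
$$\eta:=\mathbb P(W\ge1)\le e^{-(1-o(1))\Lambda}.$$

Let $\mathcal N(\sigma)$ contain the assignments $\sigma'\ne\sigma$ that have the same hint as $\sigma$ and satisfy $\sigma'_u\in\{\sigma_u\}\cup B(\sigma_u)$ for all $u$. For such $\sigma'$, the chain rule shows that the divergence between the laws of the history under $\sigma$ and $\sigma'$ is
$$\mathcal D(\sigma,\sigma')=\sum_uj_u^{\sigma'_u}(\sigma).$$
We also use the standard data-processing bound (see [7]): for any laws $P,P'$ and any event $E$,
$$\mathrm{KL}(P\|P')\ge P(E)\ln(1/P'(E))-\ln2.\tag{5}$$
Write $p(\sigma)$ for the probability of the assignment $\sigma$.

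*Lemma 3:* There is a set $G$ of assignments, of probability $1-o(1)$, on which $|M_x-p_xM|\le M^{2/3}$ for all $x$ and
$$\sum_{\sigma'\in\mathcal N(\sigma)}\frac{p(\sigma')}{p(\sigma)}\,e^{-\mathcal D(\sigma,\sigma')/(1-\varepsilon)}\le e^{-(1-\varepsilon)\Lambda}.$$

*Proof:* Let $E_\sigma$ be the event that every user $u$ has favorite arm $a^*_{\sigma_u}$. Outside a set of assignments of probability at most $\eta/\varepsilon$, we have $\mathbb P_\sigma(E_\sigma)\ge1-\varepsilon$. For the remaining $\sigma$, (5) gives
$$e^{-\mathcal D(\sigma,\sigma')/(1-\varepsilon)}\le4\,\mathbb P_{\sigma'}(E_\sigma).$$

For any $z$, the types $x$ with $x=z$ or $z\in B(x)$ have distinct optimal arms. Indeed, each has $\theta_x^*=\theta_z(a_x^*)$, and the pairs $(a_x^*,\theta_x^*)$ are distinct. Thus, for fixed $\sigma'$, the events $E_\sigma$ with $\sigma'\in\mathcal N(\sigma)$ are disjoint from one another and from $E_{\sigma'}$. It follows that
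$$\sum_\sigma\sum_{\sigma'\in\mathcal N(\sigma)}p(\sigma')\,\mathbb P_{\sigma'}(E_\sigma)\le\eta.$$
By Markov's inequality, the claimed bound fails with probability at most $\eta/\varepsilon+4\eta e^{(1-\varepsilon)\Lambda}=o(1)$. The condition on $M_x$ follows from Chebyshev's inequality. ∎

To find members of $\mathcal N(\sigma)$, we use a form of Kac's recurrence lemma [11].

*Lemma 4:* Let $(\xi_i)_{i\ge0}$ be stationary with at most $q$ values. Let $k$ be the first $i\ge1$ with $\xi_i=\xi_0$. Then $\mathbb Ek\le q$.

*Proof:* For $i\le n$, stationarity shows that $\mathbb P(k>i)$ is the probability that $\xi_{n-i}$ is the last occurrence of its value among $\xi_0,\dots,\xi_n$. At most $q$ of these events occur together. Sum over $i$ and let $n\to\infty$. ∎

Fix an edge $x\to z$. A *random move* along it changes a uniformly chosen user of type $x$, if there is one, to type $z$. One move changes the law of $\sigma$ by $o(1)$ in total variation. Indeed, ignoring the event $M_x=0$, the density of the new law with respect to the old is
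$$\frac{p_xM_z}{p_z(M_x+1)},$$
which tends to $1$ in probability. Along a subsequence, the hints of the assignments produced by successive moves therefore converge in finite-dimensional distribution to a stationary sequence.

Given $\sigma$, draw the moved users $u_1,u_2,\dots$ independently from its users of type $x$. For any fixed number of moves, this differs from the process above only on an event of probability $o(1)$. Let $k$ be the first move after which the hint equals $\phi(\sigma)$. The limiting return time has mean at most $q$ by Lemma 4. We can therefore fix an integer $D\ge1$ such that
$$D\,\mathbb P(k>D)\le\varepsilon+o(1),\qquad\mathbb E\min\{k,D\}\le q+o(1).\tag{6}$$

Put $Y_i=j^z_{u_i}(\sigma)/(1-\varepsilon)-\ln M$. Let $A$ be the event that $k\le D$ and $u_1,\dots,u_D$ are distinct. On $A$, the assignment after $k$ moves lies in $\mathcal N(\sigma)$. A given set of $i$ users is the set $\{u_1,\dots,u_i\}$ with probability $i!/M_x^i$. For $\sigma\in G$, Lemma 3 therefore gives
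$$\mathbb E\big[\mathbb 1_A\,e^{-(Y_1+\dots+Y_k)}\mid\sigma\big]\le Ce^{-(1-\varepsilon)\Lambda},$$
where $C$ depends on $D$.

Call the outcome *good* if $\sigma\in G$, the event $A$ holds, and $Y_1+\dots+Y_k\ge(1-2\varepsilon)\Lambda$. Let $\rho(\sigma)$ be the conditional probability that the outcome is not good. Markov's inequality and (6) give $D\,\mathbb E\rho\le\varepsilon+o(1)$.

Given $\sigma$, the $Y_i$ are i.i.d. and at least $-\ln M$. Also, $\min\{k,D\}$ is a stopping time, with conditional mean $\bar k(\sigma)\ge1$. Wald's identity gives
$$\bar k\Big(\frac{\bar j_{xz}}{1-\varepsilon}-\ln M\Big)\ge(1-\rho)(1-2\varepsilon)\Lambda-\rho D\ln M.$$
Since $\Lambda+D\ln M\le D\ln\tau$, we obtain
$$\frac{\mathbb 1_G\,\bar j_{xz}}{1-\varepsilon}\ge\ln M+\frac{(1-2\varepsilon)\Lambda}{\bar k}-\rho D\ln\tau.$$
Outside $G$ this holds because $\rho=1$ makes the right side nonpositive.

Take expectations. Jensen's inequality and (6) give $\mathbb E[1/\bar k]\ge1/q-o(1)$. Moreover, $J_{xz}\ge(1-o(1))\mathbb E[\mathbb 1_G\bar j_{xz}]$ and $\ln\tau\le q(\ln M+\Lambda/q)$. Hence
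$$J_{xz}\ge(1-O(q\varepsilon)-o(1))(\ln M+\Lambda/q).$$
This holds for every edge. Apply (3) and let $\varepsilon\downarrow0$. ∎

### D. Lower bound in Theorem 3

By the upper bound, we may assume $R\le3\Gamma M(\ln\tau)/q$. Only suboptimal arms contribute to $J_e$, so $J_e\le C(\ln\tau)/q$ for every edge $e$, with $C$ independent of $q$. Fix a small $\varepsilon>0$, take $G$ from Lemma 3, and put
$$v_e(\sigma)=\frac{\mathbb 1_G\,\bar j_e(\sigma)}{(1-3\varepsilon)\ln\tau}.$$
Then $\mathbb Ev_e\le C/q$.

Let $f\ne0$ be a bounded vector of nonnegative integers indexed by edges. Suppose that $\sigma\in G$, and that moving $f_e$ users along each edge $e$, with no user moved twice, preserves the hint. The hint is anonymous, so this holds for every choice of those users. Since $\Lambda\sim\ln\tau$, Lemma 3 gives $\mathcal D(\sigma,\sigma')\ge(1-3\varepsilon)\ln\tau$ for each resulting $\sigma'$. Averaging over the choices gives
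$$\sum_ef_ev_e(\sigma)\ge1.\tag{7}$$

Consider a simple cycle in the underlying undirected graph, with a direction of travel. We also allow the cycle that crosses one edge and returns along it. Let $\mathcal F$ and $\mathcal B$ be the edges traversed forward and backward, and let $F=|\mathcal F|$. Both sets are non-empty because the confusion graph is acyclic. One move along each edge of $\mathcal F$ changes the census exactly as one move along each edge of $\mathcal B$ does.

Starting from $\sigma$, make random moves along the edges of $\mathcal F$ in cyclic order, beginning at a uniformly chosen edge. As in Appendix C, the hints converge along a subsequence to a stationary sequence. Their return time $k$ satisfies (6) for some $D$.

The census after $k$ moves can also be reached by $\lfloor k/F\rfloor$ moves along each edge of $\mathcal B$ and at most one move along each edge of $\mathcal F$. This collection of moves is non-empty. Write $V_{\mathcal B}=\sum_{e\in\mathcal B}v_e$, and define $V_{\mathcal F}$ likewise. By (7),
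$$\frac kFV_{\mathcal B}+V_{\mathcal F}\ge1\quad\text{whenever }\sigma\in G\text{ and }k\le D.$$
Consequently, in all cases,
$$\sqrt{\min\{k,D\}\,V_{\mathcal B}/F}\ge\mathbb 1\{\sigma\in G,\ k\le D\}-V_{\mathcal F}.$$

We may assume that $q$ is large, since otherwise the theorem's lower bound is trivial for a suitable constant. Taking expectations and using the Cauchy-Schwarz inequality and (6), we get, for large $M$,
$$q\,\mathbb EV_{\mathcal B}\ge F(1-2\varepsilon-C/q)^2.$$
Thus the weights $w_e=q\,\mathbb Ev_e/(1-2\varepsilon-C/q)^2$ satisfy $\sum_{e\in\mathcal B}w_e\ge F$ for every cycle.

Form a directed graph that has, for each edge $x\to z$, an arc from $x$ to $z$ of length $w_{xz}$ and a reverse arc of length $-1$. The cycle inequalities say that this graph has no negative cycle. Add a source joined to every type by an arc of length zero, and let $h$ be the shortest-path distance from it. Then
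$$1\le h(z)-h(x)\le w_{xz}\quad\text{on every edge}.$$
So $h$ is a height function, and $c(w)\ge c(\nabla h)\ge\Gamma$. By (3),
$$R\ge(1-3\varepsilon-o(1))(1-2\varepsilon-C/q)^2\,\frac{\Gamma M\ln\tau}q.$$
Let $\varepsilon\downarrow0$. ∎

### E. Proof of Proposition 1

We may assume $R=O(M\ln\tau)$. Fix an edge $x\to z$ and choose a user $u$ uniformly. Compare the joint laws of $u$, the other users' types, the hint and the history, given $\sigma_u=x$ and given $\sigma_u=z$. By the chain rule, their divergence is at most $J_{xz}+O(1)$.

By (4), the favorite arm of $u$ is $a_x^*$ with probability $1-o(1)$ under the first law, and with probability $O(\ln\tau/\tau)$ under the second. Now (5) gives $J_{xz}\ge(1-o(1))\ln\tau$, and (3) completes the proof. ∎

### F. Proof of Theorem 5

Take $L$ as in Appendix A; in the cases at hand it does not depend on the parameter set. The initial exploration costs at most $MKm=o(ML)$.

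Call a user *accurate* if its empirical vector is within $\zeta/8$ of its type. Users are accurate independently, each with probability $1-o(1)$. Except with probability $e^{-\beta M}$, every type has at least $p_{\min}M/2$ accurate users, and fewer than $p_{\min}M/4$ users are inaccurate. The exceptional event contributes at most $M\tau e^{-\beta M}=o(1)$ to the regret.

Outside this event, we show by induction that the centers lie within $\zeta/4$ of distinct types. For large $L$, the vector of any unused type is an admissible center. The chosen center therefore has at least $p_{\min}M/2$ empirical vectors within $\zeta/8$, and one of them is accurate. So the center lies within $\zeta/4$ of a type. That type is unused, because the centers are more than $\zeta/2$ apart.

Since $\zeta\to0$, the estimated optimal arms, type names and confusion graph are eventually correct. A $1+o(1)$ multiple of the true solution of (1) is feasible for the estimated program. The estimated solution is therefore bounded, has true cost at most $c_x(w)+o(1)$, and satisfies the true constraints up to $o(1)$.

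These properties suffice for Appendix A. The deviations $\zeta/2$ in (2) and $2\zeta$ in the proof of Lemma 1(a) leave room for an error of $\zeta/4$ in the centers, so that analysis applies unchanged. ∎
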